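\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Dim}{\textup{Dim}}
\newcommand{\CE}{\textup{CE}}

\title{A Short Proof of the Clanin-Rayman Theorem on Finite-State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Davenport and Erd\H{o}s proved in 1952 that concatenating the decimal expansions of $1^d,2^d,3^d,\dots$ produces a normal sequence. Write $\CE_b(A)$ for the concatenation, in increasing order, of the base-$b$ expansions of the elements of $A\subseteq\N$. Clanin and Rayman showed that, for coprime $b,d\geq2$, the sequence $\CE_b(A)$ can be normal while the sequence formed from the $d$th powers has strong finite-state dimension below one. We give a short, elementary proof with an explicit set $A$, obtained from a truncated binomial series. The proof needs no coprimality assumption. For every base $b\geq 2$ and every rational polynomial $p$ of degree $d\geq2$ with positive leading coefficient, it gives a normal $\CE_b(A)$ such that $\CE_b(p(A))$ has strong finite-state dimension at most $1-\frac{1}{2d}$. For $p(x)=x^2$, a variant replaces this bound by any prescribed positive number.
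\end{abstract}

\section{Introduction}

An infinite sequence of base-$b$ digits is normal, in the sense of Borel \cite{borel}, when any two strings of equal length occur in it with the same limiting frequency. The classical examples are concatenations. Champernowne \cite{champernowne} used the positive integers, Besicovitch \cite{besicovitch} the squares, and Copeland and Erd\H{o}s \cite{copeland} the primes. Davenport and Erd\H{o}s \cite{davenport} treated, in base ten, the values of any nonconstant polynomial that maps the positive integers into themselves. Nakai and Shiokawa \cite{nakai} later allowed real coefficients and other bases.

Finite-state dimension $\dim_{FS}$, due to Dai, Lathrop, Lutz and Mayordomo \cite{dai}, and its dual $\Dim_{FS}$ \cite{athreya} measure how far a sequence is from being normal. Both take values in $[0,1]$, and normal sequences are exactly those with $\dim_{FS}=1$ \cite{bourke}. Clanin and Rayman \cite{clanin} asked what happens to these quantities when a polynomial is applied to each element of a set $A$ before concatenating. Their main theorem (Theorem 22)\footnote{The numbering and the account of their proof refer to the arXiv version of \cite{clanin}. We have not compared the proceedings version.} says that for $b,d\geq 2$ with $\gcd(b,d)=1$ there are a set $A$ and a rational polynomial $p$ of degree $d$, namely $x^d$, such that both dimensions of $\CE_b(A)$ equal 1 and both dimensions of $\CE_b(p(A))$ are less than 1.

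Their proof finds integers with evenly distributed digits whose $d$th powers contain a long run of zeros. Each integer is assembled from three pieces linked by a congruence. To make all three pieces nearly normal at once, they combine a collision count, estimates for the totient and gcd-sum functions, and a power-saving bound on the number of abnormal strings. The set $A$ is then selected in stages.

In this work we keep their aim of producing a long run, but we write the integers down directly. They are
\[a\,Q(B),\]
where $a$ runs through all large integers, $B$ is a power of $b$ slightly larger than $a$, and $Q$ is one fixed integer polynomial, obtained by truncating the binomial series of a $d$th root. No coefficient of $Q$ vanishes, so each base-$B$ digit of $aQ(B)$ determines $a$, and normality follows by averaging. Many consecutive coefficients of $Q^d$ do vanish, and this produces the run. A variance bound and Taylor's formula replace all of the number theory, and no selection is needed. The same argument covers every base and every rational polynomial of degree at least two with positive leading coefficient.

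The ingredients have precedents. Truncated binomial series occur in the work of R\'enyi \cite{renyi} on polynomials with sparse squares, continued by Erd\H{o}s \cite{erdos} and by Coppersmith and Davenport \cite{coppersmith}. Evaluating a polynomial at a large power of the base, so that its terms occupy separate blocks of digits, is a device used for digit sums by Lindstr\"om \cite{lindstrom} and by Hare, Laishram and Stoll \cite{hare}. Our averaging step is in the tradition of \cite{champernowne,copeland}. For real numbers rather than concatenations, Manai \cite{manai} has deduced from a Fourier decay theorem of Baker and Banaji that no non-affine $C^2$ map preserves normality. The proof of our main result uses none of these works.

Section 2 fixes notation and records the effect of long runs on dimension. Section 3 constructs the normal sequences. Section 4 proves the theorem and then gives a sharper bound for squares.

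\section{Preliminaries}

Fix $b\geq2$ and let $\Sigma_b=\{0,\dots,b-1\}$. We write $\sigma_b(n)$ for the base-$b$ expansion of a positive integer $n$, and we say that its digit in position $j$ is the coefficient of $b^j$. For $A=\{n_1<n_2<\cdots\}$ and a polynomial $p$ with $p\geq1$ on $A$, put
\[\CE_b(A)=\sigma_b(n_1)\sigma_b(n_2)\cdots,\qquad \CE_b(p(A))=\sigma_b(\lfloor p(n_1)\rfloor)\,\sigma_b(\lfloor p(n_2)\rfloor)\cdots.\]
Let $N(w,x)$ count the occurrences, possibly overlapping, of the string $w$ in the string $x$, and let $P(w,x)=N(w,x)/(|x|-|w|+1)$. As in \cite{clanin}, we work with the block entropy form of the dimensions \cite{bourke,kozachinskiy}.

\begin{definition}
Let $H_l(x)=-\frac1l\sum_{w\in\Sigma_b^l}P(w,x)\log_bP(w,x)$. With $x$ running through the prefixes of a sequence $S$,
\[\dim_{FS}(S)=\inf_l\liminf_{|x|\to\infty}H_l(x),\qquad \Dim_{FS}(S)=\inf_l\limsup_{|x|\to\infty}H_l(x).\]
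The sequence $S$ is normal if $N(w,x)/|x|\to b^{-|w|}$ for every nonempty $w$.
\end{definition}

For a normal sequence $H_l(x)\to1$ for each $l$, so both dimensions equal 1.

A \emph{run} will mean a substring of the form $0^j$ or $(b-1)^j$. If a positive integer differs from a multiple of $b^t$ by less than $b^s$, where $s<t$, then its residue modulo $b^t$ lies in $[0,b^s)$ or in $(b^t-b^s,b^t)$. Its digits in positions $s,\dots,t-1$ therefore form a run.

\begin{proposition}\label{runs}
Let $u_1,u_2,\dots$ be strings with $|u_n|\to\infty$ and $|u_n|=o(n)$. If each $u_n$ contains a bounded number of disjoint runs of total length at least $(\rho-o(1))|u_n|$, then $\Dim_{FS}(u_1u_2\cdots)\leq1-\rho$.
\end{proposition}
\begin{proof}
Fix $l$. The strings $0^l$ and $(b-1)^l$ together occur at least $(\rho-o(1))|u_n|$ times in $u_n$. A prefix $x$ ending inside $u_n$ has length at least $n-O(1)$, so its incomplete last piece is negligible. Hence $\theta=P(0^l,x)+P((b-1)^l,x)$ is at least $\rho-o(1)$. Divide $\Sigma_b^l$ into three classes: $0^l$, $(b-1)^l$, and the rest. The chain rule for entropy gives $lH_l(x)\leq\log_b3+(1-\theta)l$. Let $|x|\to\infty$ and then $l\to\infty$.
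\end{proof}

\section{Polynomials with Nonzero Coefficients}

Let $Q(x)=q_0+q_1x+\dots+q_{L-1}x^{L-1}$, where the $q_i$ are nonzero integers and $q_{L-1}>0$. Fix an integer $c$ with $b^c\geq\max_i|q_i|$. For each integer $a\geq1$ define
\[k=|\sigma_b(a)|+c,\qquad B=b^k,\qquad m_a=a\,Q(B).\]
Implied constants below never depend on $a$ or $k$. Since $b^{-c-1}B\leq a<b^{-c}B$, we have $m_a=\Theta(B^L)$ for large $a$, and so $|\sigma_b(m_a)|=Lk+O(1)$. Since $Q$ is eventually positive and nondecreasing, we may choose $a_0$ so that $0<m_{a_0}<m_{a_0+1}<\cdots$. Any larger $a_0$ will also do. Put
\[A_Q=\{m_a: a\geq a_0\}.\]

\begin{lemma}\label{normal}
The sequence $\CE_b(A_Q)$ is normal.
\end{lemma}
\begin{proof}
We first find the base-$B$ digits of $m_a$. Let $e_i=1$ if $q_i<0$ and $e_i=0$ otherwise, with $e_{-1}=0$, and put
\[r_i=aq_i+e_iB-e_{i-1}\qquad(0\leq i<L).\]
Since $1\leq a|q_i|<B$, we have $0\leq r_i<B$. Since $e_{L-1}=0$, the terms involving the $e_i$ cancel in $\sum_i r_iB^i$, leaving $m_a$. Write $r_i$ as a string $u_i(a)\in\Sigma_b^k$, allowing leading zeros. Then $u_{L-1}(a)\cdots u_0(a)$ is $\sigma_b(m_a)$ preceded by $O(1)$ zeros. Because $q_i\neq0$, \emph{the map $a\mapsto u_i(a)$ is injective for each fixed $k$ and $i$.}

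Fix a string $w$ of length $l\geq1$, and let $\Delta(u)=\big|N(w,u)-b^{-l}|u|\big|$. We have $\Delta(u)\leq|u|$ and $\Delta(uv)\leq\Delta(u)+\Delta(v)+l$, and deleting a leading symbol changes $\Delta$ by at most 1.

For uniformly random $u\in\Sigma_b^k$, the count $N(w,u)$ is a sum of indicators of mean $b^{-l}$, one for each starting position. Two of them are independent if their positions differ by at least $l$, so the variance is at most $2lk$. By Cauchy-Schwarz, the mean of $\Delta(u)$ is at most $\sqrt{2lk}+l$. Summing over the $a\geq a_0$ with a given value of $k$, and using injectivity, we get
\[\sum_a\Delta(\sigma_b(m_a))\leq L\sum_{u\in\Sigma_b^k}\Delta(u)+O(b^k)=O(b^k\sqrt k).\]

Now let $x$ be a long prefix of $\CE_b(A_Q)$, ending inside an expansion $\sigma_b(m_a)$ for which $k=K$. It consists of fewer than $b^K$ complete expansions and one piece of length $O(K)$. Therefore
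\[\Delta(x)\leq\sum_{k\leq K}O(b^k\sqrt k)+lb^K+O(K)=O(b^K\sqrt K).\]
It also contains all $(b-1)b^{K-c-2}$ expansions with $k=K-1$, so $|x|=\Omega(Kb^K)$. Thus $\Delta(x)/|x|\to0$.
\end{proof}

\section{Polynomials with Rational Coefficients}

It remains to choose $Q$. The theorem of Clanin and Rayman is contained in the case $p(x)=x^d$ of the following result.

\begin{theorem}\label{main}
Let $b\geq2$, and let $p\in\Q[x]$ have degree $d\geq2$ and positive leading coefficient. There is an infinite set $A\subseteq\N$ such that
\[\dim_{FS}(\CE_b(A))=\Dim_{FS}(\CE_b(A))=1\]
and
\[\dim_{FS}(\CE_b(p(A)))\leq\Dim_{FS}(\CE_b(p(A)))\leq1-\frac1{2d}.\]
\end{theorem}
\begin{proof}
Let $\gamma$ be the leading coefficient of $p$. Put $L=2d+2$ and
\[Q(x)=C\sum_{j=0}^{L-1}\binom{1/d}{j}x^{L-1-j},\]
where the positive integer $C$ is a common denominator of $\gamma$ and these binomial coefficients. As $1/d$ is not an integer, none of the coefficients is zero. The leading one is $C>0$. Take $A=A_Q$, with $a_0$ large enough that $p\geq1$ on $A$. By Lemma~\ref{normal}, $\CE_b(A)$ is normal.

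Taylor's formula gives $Q(B)=CB^{L-1}(1+1/B)^{1/d}+O(1/B)$. Multiplying by $a<B$, we obtain
\[m_a=CaB^{L-1}(1+1/B)^{1/d}+O(1).\]
Since $m_a=O(B^L)$, it follows that
\[\lfloor p(m_a)\rfloor=\gamma m_a^d+O(B^{(d-1)L})=\gamma C^da^d(B+1)\,B^{d(L-1)-1}+O(B^{(d-1)L}).\]
The factor $\gamma C^da^d(B+1)$ is an integer, and $d(L-1)-1=(d-1)L+d+1$. So $\lfloor p(m_a)\rfloor$ lies within $O(B^{(d-1)L})$ of a multiple of $B^{(d-1)L+d+1}$, and its expansion contains a run of length $(d+1)k-O(1)$. The whole expansion has length $dLk+O(1)=2d(d+1)k+O(1)$, which is $\Theta(\log a)$. Proposition~\ref{runs} now applies with $\rho=\frac1{2d}$.
\end{proof}

\begin{remark}
The mechanism is already visible for $b=10$ and $d=2$ with the shorter truncation $Q(x)=16x^3+8x^2-2x+1$, whose square is $256x^6+256x^5+20x^2-4x+1$. For $a=123$ and $B=10^5$,
\begin{align*}
m_a&=1968\;00983\;99754\;00123,\\
m_a^2&=38\;73062\;73024\;\mathbf{00000\;0000}3\;02579\;39484\;15129.
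\end{align*}
\end{remark}

The proof of the main theorem is complete. We add one further application of Lemma~\ref{normal}, which uses a polynomial of Coppersmith and Davenport \cite{coppersmith} and the product construction of R\'enyi and Erd\H{o}s \cite{renyi,erdos}.

\begin{proposition}\label{squares}
Let $p(x)=x^2$. For every $b\geq2$ and $\epsilon>0$ there is a set $A\subseteq\N$ such that $\CE_b(A)$ is normal and $\Dim_{FS}(\CE_b(p(A)))<\epsilon$.
\end{proposition}
\begin{proof}
Expanding shows that
\[R(x)=(125x^6+50x^5-10x^4+4x^3-2x^2+2x+1)(110x^6-1)\]
has all 13 of its coefficients nonzero, while $R^2$ has only 12 nonzero coefficients. Let $L=13^J$ and $Q(x)=\prod_{j=0}^{J-1}R(x^{13^j})$. By uniqueness of base-13 expansions, all $L$ coefficients of $Q$ are nonzero, so $\CE_b(A_Q)$ is normal by Lemma~\ref{normal}.

The exponents $0=f_1<\dots<f_t=2L-2$ occurring in $Q^2$ number $t\leq12^J$. For each $i<t$, the integer $m_a^2=a^2Q(B)^2$ lies within $O(B^{f_i+2})$ of a multiple of $B^{f_{i+1}}$. This gives disjoint runs of total length at least
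\[\sum_{i<t}(f_{i+1}-f_i-2)k-O(1)=2(L-t)k-O(1)\]
among its $2Lk+O(1)$ digits. Proposition~\ref{runs} bounds the strong dimension by $t/L\leq(12/13)^J$, which is less than $\epsilon$ for large $J$.
\end{proof}

\section{Future Work}

Clanin and Rayman ask how large $|\dim_{FS}(\CE_b(A))-\dim_{FS}(\CE_b(p(A)))|$ can be in degree at least two. Proposition~\ref{squares} shows that its supremum over $A$ is 1 when $p(x)=x^2$. We do not settle the corresponding question in higher degrees. It would also be interesting to find an equally direct construction when the leading coefficient of $p$ is irrational.

\end{document}
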